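# How Often Must Prices Be Replanned? Tight Bounds for Revenue Management under Time-varying Demand

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how much feedback from sales is needed to price a finite inventory under time-varying demand. For $S$ seasons of $T$ periods, Shimizu, Honda, Ito and Nakadai (2024) analyzed a posterior sampling algorithm that fixes one price calendar per season. Their regret bound contains a term $S\sqrt T$, and they asked for an algorithm without it. We determine how far this term can be reduced with $m$ calendars per season.

We prove a lower bound of $\Omega(S\sqrt T/m)$ for all $m$ up to order $\sqrt T$. It holds with two prices and known Bernoulli demand, even if the seller watches every sale and replans at moments of its own choosing. We also prove a matching upper bound for Bernoulli demand with purchase probabilities bounded away from one. Up to an additive logarithm per season, it extends to all bounded demand whose variance is comparable to its mean. Bounded loss per season therefore takes $\Theta(\sqrt T)$ calendars, whereas $O(\log\log T)$ re-solves are known to suffice in stationary allocation problems. If the calendars must be equally spaced, the tight loss per season is instead $\Theta(\sqrt{T/m})$.

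## 1 Introduction and Motivation

Many sellers plan prices as a calendar. A calendar may list a different price for every day, but it does not react to sales. Replacing it is costly when prices must be negotiated with retailers or advertised in advance (Ma, Simchi-Levi and Zhao, 2021). Such a seller needs to know what each additional revision is worth.

This question arises from the two algorithms of Shimizu et al. (2024) for episodic revenue management (RM). TS-episodic solves a linear program (LP) once per season and follows the resulting calendar. TS-dynamic replans in every period. With $K$ prices, they bound the Bayesian regret of TS-episodic by
$$O\big(T\sqrt{SK\log K}+S\sqrt T\big).$$
They interpret the second term as the cost of using an LP in place of dynamic programming, and list its removal as a future direction.

We show that this term is also a cost of commitment. No way of computing one calendar per season avoids it, and it decreases only polynomially as revisions are added.

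### 1.1 Our Contributions

We measure the loss per season against the optimal fully adaptive policy. The worst-case rates are as follows.

| Replanning allowed | Demand | Loss per season |
|---|---|---|
| $m$ calendars, freely timed | Bernoulli, probabilities at most $1/2$ | $\Theta(\sqrt T/m)$ for $m\le c\sqrt T$ |
| $m$ calendars, freely timed | bounded, variance comparable to mean | $\Theta(\sqrt T/m)$ for $m\log(2m)\le c\sqrt T$ |
| one calendar every $L$ periods | any bounded demand | $\Theta(\sqrt L)$ for $C\le L\le T$ |

The lower bound for freely timed calendars allows unlimited computation and restricts only the expected number of calendars.

The upper bounds rest on a coupling that lets a seller who replans rarely reproduce exactly the law of the optimal policy's price path. Real and simulated total demand differ only by the fluctuation of one block, however many blocks there are.

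With posterior sampling, these bounds replace $S\sqrt T$ by $S(\sqrt T/m+\log(2m))$ for the second demand class. The learning term keeps its order, and the prior remains arbitrary.

### 1.2 Literature Review and Distinctions

Gallego and van Ryzin (1994) established square-root loss for policies based on the fluid relaxation. Ma, Simchi-Levi and Zhao (2021) analyze a single calendar under non-stationary demand, relative to the LP value. Lower bounds relative to the LP do not answer our question, since the optimal policy can itself fall short of the LP by $\Omega(\sqrt T)$.

Infrequent re-solving is well understood in stationary quantity-based RM (Jasin and Kumar, 2012). Bumpensanti and Wang (2020) obtain bounded loss with $O(\log\log T)$ re-solves. Li, Wang and Zhang (2024) obtain loss $O(T^{(1/2+\epsilon)^m})$ with $m$ solves. For stationary pricing, Wang and Wang (2022) obtain bounded loss by re-solving in every period. Our lower bound rules out any comparably fast decay in $m$ for calendars under time-varying demand.

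Other restrictions on adaptivity have also been studied. Simchi-Levi, Xu and Zhao (2019) limit price changes, which are free within a calendar. Barak and Talgam-Cohen (2026) study multiplicative gaps for stochastic knapsack with few adaptive queries. Jakobsen, Picarelli and Reisinger (2019) bound the error of piecewise constant controls for diffusions. Goo and Hong (2026) analyze posterior sampling with arbitrary priors, but with fully adaptive policies. We know of no earlier tight trade-off between calendars and additive loss under time-varying demand.

Several of our ingredients have precedents. Concavity of the value function for unit demand is classical (Gallego and van Ryzin, 1994; Zhao and Zheng, 2000). Martingale properties of bid prices appear in Akan and Ata (2009). Our coupling keeps a conditional law fixed, as in the intertwinings of Rogers and Pitman (1981), and uses Wald's identity. The learning argument adapts Osband, Russo and Van Roy (2013), Bubeck and Liu (2013), and Shimizu et al. (2024).

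## 2 Problem Setting

### 2.1 Revenue Management Process

We use the model of Shimizu et al. (2024). Each of $S$ seasons has $T$ periods and starts with $n_0$ units of one item. In period $t$:

1. The seller offers a price $P_t\in\{p_1,\dots,p_K\}\subset[0,\infty)$, or a shut-off price $p_\infty$ that yields no demand and no revenue.
2. Under price $p_k$, the seller observes a fresh demand $D_t\sim\mathcal D_{t,k}(\theta)$.
3. The seller sells the smaller of $D_t$ and the remaining stock.

The parameter $\theta$ is drawn once from an arbitrary prior $f$. Each $\mathcal D_{t,k}(\theta)$ has finite support in $[0,\bar d]$, mean $\lambda_{t,k}$ and variance $v_{t,k}$. Let $p_M=\max_k p_k$.

**Definition 1.** A *calendar* lists a price for each remaining period. A policy posts a calendar before period 1 and may replace it before any later period, using all past observations and private randomness. The offered price is always the one in the current calendar. An *$m$-calendar policy* posts at most $m$ calendars in a season.

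TS-episodic uses one calendar, since its random prices can be drawn in advance. Every policy is a $T$-calendar policy.

**Definition 2.** For $\gamma\in(0,1]$, demand is *$\gamma$-dispersed* if $v_{t,k}\ge\gamma\bar d\lambda_{t,k}$ for all $t,k$.

**Example 1 (Unit Demand).** Here $D_t\in\{0,1\}$, $\bar d=1$, and $n_0$ is an integer. Demand is $\gamma$-dispersed if all purchase probabilities are at most $1-\gamma$.

**Example 2 (Count Demand).** Suppose that demand is integer-valued and is zero with probability at least $\delta$. By Cauchy–Schwarz, $\operatorname{Var}D\ge\delta\,\mathbb ED^2\ge\delta\,\mathbb ED$, so we may take $\gamma=\delta/\bar d$. This covers capped Poisson demand with bounded intensities.

### 2.2 Proposed Algorithms

**Algorithm 1 (TS-$m$).** At the start of season $s$, sample $\theta_s$ from the posterior. Follow an $m$-calendar policy that is optimal for $\theta_s$.

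To show that good $m$-calendar policies exist, we imitate an adaptive policy in blocks. The densities $g_L$ and $g_{L,a}$ below are constructed in Lemma 4.

**Algorithm 2 (Buffered Simulation).** Draw a real number $Z\sim g_L$. For each block:

1. Consider the possible simulated paths $\omega$ of the adaptive policy through the block. Each has a probability $Q(\omega)$, a price list $a(\omega)$, and a centered total demand $\xi(\omega)$.
2. Draw $\omega$ with probability $Q(\omega)\,g_{L,a(\omega)}(Z-\xi(\omega))/g_L(Z)$.
3. Post $a(\omega)$ as the calendar for the block, and advance the simulation along $\omega$.
4. At the end of the block, add its real total demand to $Z$ and subtract its simulated total demand.

## 3 Regret Analysis

Let $\mathrm{Rev}^*(\theta)$ be the optimal expected revenue of one season when $\theta$ is known.

**Definition 3.** The *loss* of a policy is $\mathrm{Rev}^*(\theta)$ minus its expected revenue in one season. The least loss of an $m$-calendar policy is $\mathrm{Loss}_m(\theta)$. The *Bayesian regret* $\mathrm{BRegret}$ is $S\,\mathbb E\,\mathrm{Rev}^*(\theta)$ minus the expected revenue over all seasons.

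Throughout, $c$ and $C$ are positive absolute constants, and $C_\gamma$ depends only on $\gamma$. Their values may change between occurrences.

**Theorem 1.** *If demand is $\gamma$-dispersed, then for every integer $m\ge1$,*
$$\mathrm{Loss}_m(\theta)\le C_\gamma\,p_M\left(\frac{\sqrt{\bar d\,n_0}}{m}+\bar d\log(2m)\right).$$
*For unit demand, $\log(2m)$ can be replaced by $1$.*

If $n_0\ge\bar dT$, the inventory never binds and one calendar is optimal. Hence $\sqrt{\bar dn_0}$ can be replaced by $\bar d\sqrt T$.

**Key Points in the Proof of Theorem 1.** With blocks of variance $L$, Algorithm 2 misplaces about $\sqrt L$ units of inventory. A reflection argument cancels the first-order cost of this error. At inventory $x$, the value function has curvature $O(1/\sqrt x)$ up to a bounded error, so the remaining cost is about $L/\sqrt x$. We apply this in stages that roughly halve the inventory. The proof is in Appendices A and B.

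The next theorem shows that the rate cannot be improved.

**Theorem 2.** *For all integers $n_0\ge1$ and $T\ge3n_0$, there is a unit-demand instance $\theta$, with prices $\{1,2\}$ and purchase probabilities at most $1/2$, for which the following holds. Let the prior be the point mass at $\theta$, and let $1\le m\le c\sqrt{n_0}$. Every algorithm that posts at most $mS$ calendars in expectation over $S$ seasons satisfies*
$$\mathrm{BRegret}\ge c\,\frac{S\sqrt{n_0}}{m}.$$
*In particular, $\mathrm{Loss}_m(\theta)\ge c\sqrt{n_0}/m$.*

**Key Points in the Proof of Theorem 2.** Frequent customers buy at either price and make the inventory fluctuate. Rare customers are sensitive to price, and the right price for them depends on whether the marginal value of inventory exceeds a threshold. We let this threshold sweep repeatedly through $[0,1)$, so the seller keeps meeting decisions that depend on recent sales. A calendar kept for $\ell$ periods then loses order $\ell^2/n_0^{3/2}$ with constant probability. The proof is in Appendices C and D.

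The freedom to choose the revision dates matters.

**Theorem 3.** *For any bounded demand and any integer $L\ge1$, some policy that posts calendars only before periods $1,L+1,2L+1,\dots$ has loss at most $Cp_M\bar d\sqrt L$. Conversely, for $C\le L\le T$, every such policy has loss at least $c\sqrt L$ on one of the instances of Theorem 2.*

This upper bound does not depend on $T$, $n_0$ or $K$. Finally, we return to unknown demand.

**Theorem 4.** *For any prior and $K\le S$, TS-$m$ satisfies*
$$\mathrm{BRegret}\le Cp_M\bar d\,T\sqrt{SK\log(2K)}+S\,\mathbb E\,\mathrm{Loss}_m(\theta).$$

Theorems 3 and 4 are proved in Appendix E.

**Remark 1.** Consider two prices, unit demand with probabilities at most $1/2$, and $T\le S\le T^2$. By Theorems 1, 2 and 4, order $\sqrt{S/T}$ calendars per season are necessary and sufficient for worst-case regret $O(T\sqrt S)$.

**Remark 2.** Our bounds count calendars, not computation. We do not claim that Algorithms 1 and 2 run in polynomial time. A policy that solves one LP but then adjusts prices after every sale uses many calendars.

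## 4 Conclusion

We determined how far the $S\sqrt T$ term of Shimizu et al. (2024) can be reduced by replanning. For dispersed demand, $m$ freely timed calendars reduce it by a factor of order $m$, up to the additive term in Theorem 1, and no algorithm does better. Equally spaced calendars reduce it only by a factor of order $\sqrt m$.

Two questions remain. Without dispersion, our results place the worst-case loss of freely timed calendars only between $\sqrt T/m$ and $\sqrt{T/m}$. Also, our hard instance varies quickly in time, and fewer calendars may suffice when demand varies slowly.

## Appendix A. Lemmas for Theorem 1

**Conditions Used in This Section.** Fix $\theta$. In all upper-bound proofs we rescale so that $\bar d=p_M=1$. Then $v_{t,k}\le\lambda_{t,k}\le1$. The definition of $V_t$ and Lemma 1 apply for any $p_M$.

### A.1 Value Functions

We let the inventory become negative and charge $p_M$ per missing unit. The *penalized revenue* from period $t$ with inventory $x$ is
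$$\sum_{\tau\ge t}P_\tau D_\tau-p_M\Big(\sum_{\tau\ge t}D_\tau-x\Big)^+.$$
For $x\ge0$, it is at most the true revenue.

Call $x$ *admissible* if it is an integer in the unit-demand case, and any real number otherwise. At admissible $x$, let $V_t(x)$ be the optimal expected penalized revenue. For unit demand, extend $V_t$ by linear interpolation. Then $V_{T+1}(x)=p_M\min(x,0)$, and
$$V_t(x)\ge\mathbb E_{D\sim\mathcal D_{t,k}}\big[p_kD+V_{t+1}(x-D)\big]\tag{1}$$
for all real $x$ and all prices, including shut-off. At admissible $x$, some price attains equality. We fix such a choice and call it the *Bellman policy*.

Each $V_t$ is nondecreasing and $p_M$-Lipschitz, and $V_t(x)=p_Mx$ for $x\le0$. Following an optimal policy until stock-out and then shutting off overshoots by at most one unit. Hence
$$V_1(n_0)\ge\mathrm{Rev}^*-p_M.\tag{2}$$
For unit demand and integers $n\ge0$, $V_t(n)$ is exactly the optimal true revenue, since the two satisfy the same recursion and vanish at $n=0$.

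For unit demand, write
$$b_t(n)=V_t(n)-V_t(n-1),\qquad \kappa_t(n)=b_t(n)-b_t(n+1),\qquad \Phi_t(b)=\max_{k\le K}\lambda_{t,k}(p_k-b).$$

**Lemma 1.** *For unit demand, there are numbers $a_t(n)\in[\min_k\lambda_{t,k},\max_k\lambda_{t,k}]$ such that, with $f_t=a_t\kappa_{t+1}$,*
$$b_t(n)=b_{t+1}(n)+f_t(n-1),\qquad \kappa_t(n)=\kappa_{t+1}(n)+f_t(n-1)-f_t(n).\tag{3}$$
*Moreover, $\kappa_t\ge0$ and $\|\kappa_t\|_\infty\le\|\kappa_{t+1}\|_\infty$.*

*Proof.* Since $b_{t+1}\le p_M$, the top price is at least as good as shut-off. Thus $V_t(n)=V_{t+1}(n)+\Phi_t(b_{t+1}(n))$.

Assume inductively that $\kappa_{t+1}\ge0$. Let $-a_t(n)$ be the slope of the chord of $\Phi_t$ between $b_{t+1}(n+1)$ and $b_{t+1}(n)$, or the right derivative if these points coincide. Taking differences gives (3). Since $\Phi_t$ is convex, $a_t(n)$ is nondecreasing in $n$. Therefore
$$\kappa_t(n)=(1-a_t(n))\,\kappa_{t+1}(n)+a_t(n-1)\,\kappa_{t+1}(n-1)$$
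has nonnegative coefficients with sum at most one. ∎

Set $\chi=0$ for unit demand and $\chi=1$ otherwise.

**Lemma 2.** *There is a concave function $\bar V_t$ with $\bar V_t-\chi\le V_t\le\bar V_t$.*

*Proof.* Lemma 1 covers unit demand. Otherwise, it suffices to show that no chord of $V_t$ lies more than $1$ above its graph.

Suppose that a chord of slope $\mu\in[0,1]$ does. The functions $F_\tau(x)=V_\tau(x)-\mu x$ are $1$-Lipschitz, and there are $x_1<x<x_2$ with
$$F_t(x)<\min\{F_t(x_1),F_t(x_2)\}-1.\tag{4}$$
In particular, $x-x_1>1$ and $x_2-x>1$. With $h=\max\{0,\max_k(p_k-\mu)\lambda_{t,k}\}$, the Bellman equation gives, for every $w$,
$$h+\min_{[w-1,w]}F_{t+1}\le F_t(w)\le h+\max_{[w-1,w]}F_{t+1}.$$
So we can move each of the three points left by at most one and obtain (4) for $F_{t+1}$, with their order preserved. Repeating this contradicts the concavity of $F_{T+1}$. ∎

For $y\ge0$, define
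$$\Delta_t(x,y)=2V_t(x)-V_t(x+y)-V_t(x-y).$$
Note that $\Delta_t(x,y)\le y$. For $\bar V_t$, the corresponding quantity is the integral of $w\mapsto(y-|w-x|)^+$ against the nonnegative measure $-\bar V_t''$. Hence
$$\Delta_t(x,y)\le\Delta_t(x',y+1)+4\chi\qquad\text{whenever }|x-x'|\le1.\tag{5}$$

**Lemma 3.** *If demand is $\gamma$-dispersed, then for all $t\le T+1$, $x\in\mathbb R$ and $y\ge0$,*
$$\Delta_t(x,y)\le4\chi+C_\gamma\frac{(1+y)^2}{\sqrt{\max(x,1)}}.$$

*Proof.* For unit demand, (5) reduces the claim to integer $x$, so assume that $x$ is admissible. If $x<1$ or $y>x/4$, the claim follows from $\Delta_t\le y$. We may therefore assume $x\ge1$ and $y\le x/4$.

Run the Bellman policy from $X_t=x$. Let $X_\tau$ be the inventory entering period $\tau$, and let $v_\tau$ be the demand variance at the chosen price. Write $\operatorname{Var}_\tau$ for variance given the past before period $\tau$.

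By (1), $B^z_\tau=V_\tau(X_\tau+z)-V_\tau(X_\tau)$ is a supermartingale for every $z$. Thus $z^+-B_\tau^z$ is a submartingale with values in $[0,|z|]$. Telescoping its square gives
$$\mathbb E\sum_\tau\operatorname{Var}_\tau(B^z_{\tau+1})\le z^2.\tag{6}$$
Also, $\Delta_\tau(X_\tau,y)=-B^y_\tau-B^{-y}_\tau$ is a submartingale, and so is $Y_\tau=(\Delta_\tau(X_\tau,y)-4\chi)^+$.

Put $r=y+1$ and
$$G_\tau(w)=\frac1r\int_0^r\big(V_\tau(w+z)-V_\tau(w-z)\big)\,dz,\qquad\text{so that}\qquad G_\tau'(w)=-\frac{\Delta_\tau(w,r)}r.$$
By (6) and Minkowski's inequality, $\mathbb E\sum_\tau\operatorname{Var}_\tau(G_{\tau+1}(X_{\tau+1}))\le r^2$.

By the submartingale property, some $w\in[X_\tau-1,X_\tau]$ has $\Delta_{\tau+1}(w,y)\ge\Delta_\tau(X_\tau,y)$. If $Y_\tau>0$, then (5) gives $G'_{\tau+1}\le-Y_\tau/r$ throughout this interval. The conditional variance of $G_{\tau+1}(X_{\tau+1})$ is therefore at least $v_\tau Y_\tau^2/r^2$, and
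$$\mathbb E\sum_\tau v_\tau Y_\tau^2\le r^4.\tag{7}$$

Let $u=\gamma x/2$. For $w\in[0,u]$, let $\sigma_w$ be the first $\tau$ with $v_t+\dots+v_\tau>w$, or $T+1$ if there is none. This is a stopping time because $v_\tau$ is known before period $\tau$. Optional stopping, Cauchy–Schwarz and (7) give
$$Y_t\le\frac1u\int_0^u\mathbb EY_{\sigma_w}\,dw\le\frac{r^2}{\sqrt u}+\mathbb E\big[Y_{T+1};\ \sigma_u=T+1\big].$$

On the last event, dispersion shows that the total mean demand is at most $x/2$. We have $Y_{T+1}\le(y-|X_{T+1}|)^+$, which then vanishes unless the centered total demand exceeds $x/4$. The centered demand accumulated before period $\sigma_u$ has second moment at most $u$. By Chebyshev's inequality, the last term is at most $16uy/x^2\le8y/x$. ∎

### A.2 Coupling

For a price list $a$ on consecutive periods, let $\nu_a$ be the law of its centered total demand. We write $\hat g(u)=\int e^{iux}g(x)\,dx$.

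**Lemma 4.** *For every $L\ge1$, there is a positive symmetric density $g_L$, with fourth moment at most $CL^2$, that has the following property. Its transform $\hat g_L$ vanishes outside $J=[-1/(3\sqrt L),1/(3\sqrt L)]$. Whenever $\nu_a$ has variance at most $L$, there is a density $g_{L,a}$ whose transform is $\hat g_L/\hat\nu_a$ on $J$ and zero elsewhere. In particular, $g_{L,a}*\nu_a=g_L$.*

*Proof.* Let $\phi(z)=(\sin z/z)^6$, and let $g$ be the density proportional to $\phi(x-\pi/4)+\phi(x+\pi/4)$. It is symmetric and entire, it has a finite fourth moment, and $\hat g$ vanishes outside $[-6,6]$.

Since $\sin^6+\cos^6\ge1/4$, we have $g(x)\ge c(1+|x|)^{-6}$ on $\mathbb R$. Since $|\sin z/z|\le2e^{|\operatorname{Im}z|}/(1+|z|)$, it follows that $|g(x+w)|\le Ce^{12|w|}g(x)$ for real $x$ and complex $w$. Cauchy's estimate on a circle of radius $j$ gives an absolute constant $A\ge3$ with $|g^{(j)}|\le A^jg$ on $\mathbb R$ for all $j\ge1$.

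Let $g_L$ be the density of $6A\sqrt L\,X$, where $X\sim g$. Then $\hat g_L$ vanishes outside $J$, and
$$|g_L^{(j)}|\le(6\sqrt L)^{-j}g_L.$$

Let $M(z)=\int e^{zx}\nu_a(dx)$, which is a product over periods. For complex $|z|\le1/(2\sqrt L)$, the factor of a period with variance $v$ is within $v|z|^2$ of $1$. Hence $|M(z)|\ge1-L|z|^2\ge3/4$. By Cauchy's estimate, $1/M(z)=\sum_j\alpha_jz^j$ with $\alpha_0=1$ and $|\alpha_j|\le\frac43(2\sqrt L)^j$. Define
$$g_{L,a}=\sum_{j\ge0}(-1)^j\alpha_j\,g_L^{(j)}.$$
The series converges in $L^1$, and
$$|g_{L,a}-g_L|\le\tfrac43\sum_{j\ge1}3^{-j}g_L=\tfrac23g_L.$$
So $g_{L,a}$ is positive. Its transform is $\hat g_L(u)/M(iu)$ on $J$ and zero elsewhere, and equals $1$ at $u=0$. ∎

**Lemma 5.** *Consider a simulated run of the Bellman policy over periods $t,\dots,\sigma-1$, with demands $D'_\tau$. Suppose that stopping times divide it into at most $j$ blocks, and that the variances of the chosen prices sum to at most $L$ in each block, where $L\ge1$. Then Algorithm 2 is well defined and uses at most $j$ calendars. With $Z_0$ and $Z_1$ denoting its initial and final values of $Z$:*

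1. *The simulated run has its original law, and the real prices equal the simulated prices.*
2. *Both $Z_0$ and $Z_1$ have density $g_L$, and $Z_1$ is independent of the simulated run.*
3. *$\sum D_\tau-\sum D'_\tau=Z_1-Z_0$ and $\mathbb E\sum P_\tau D_\tau=\mathbb E\sum P_\tau D'_\tau$, with sums over $t\le\tau<\sigma$.*

*Proof.* Fix the simulated history at the start of a block, and let $u\in J$. Consider the running product of the factors $e^{iu(D'_\tau-\lambda_{\tau,k_\tau})}$, each divided by its nonzero conditional mean. This is a martingale of mean one. Optional stopping gives Wald's identity,
$$\sum_\omega Q(\omega)\frac{e^{iu\xi(\omega)}}{\hat\nu_{a(\omega)}(u)}=1.$$
Multiplying by $\hat g_L(u)$ and inverting the transform yields
$$\sum_\omega Q(\omega)\,g_{L,a(\omega)}(z-\xi(\omega))=g_L(z).$$
So the probabilities in Step 2 sum to one.

Suppose that $Z$ has density $g_L$ given the simulated history, as it does initially. Then $(\omega,Z)$ has conditional joint density $Q(\omega)g_{L,a(\omega)}(z-\xi(\omega))$. Hence $\omega$ has law $Q$, and given $\omega$, the variable $Z-\xi(\omega)$ has density $g_{L,a(\omega)}$.

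The updated $Z$ is this variable plus the real centered demand, which is conditionally independent of it and has law $\nu_{a(\omega)}$. By Lemma 4, the updated $Z$ has density $g_L$ given the extended simulated history. Induction over blocks, padded with empty blocks if necessary, proves claims 1 and 2.

The first identity in claim 3 follows from Step 4. Both sides of the second equal $\mathbb E\sum P_\tau\lambda_{\tau,k_\tau}$. ∎

### A.3 Loss in One Stage

**Lemma 6.** *Let demand be $\gamma$-dispersed. Start period $t$ with admissible inventory $x\ge16$, and let $j\ge1$ be an integer. There is a policy that uses at most $j$ calendars and stops before a period $\sigma\le T+1$, with inventory $X$ and receipts $R=\sum_{t\le\tau<\sigma}P_\tau D_\tau$, such that*
$$V_t(x)-\mathbb E[R+V_\sigma(X)]\le C_\gamma\Big(\chi+\frac{\sqrt x}j+\frac1{\sqrt x}\Big),\qquad \mathbb E[X^+;\ \sigma\le T]\le\frac34x.$$

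*Proof.* Simulate the Bellman policy until the accumulated mean demand reaches $x/2$ or the season ends. Close a block whenever its own accumulated mean demand reaches $x/j$. There are at most $j$ blocks, each with variance at most $L=x/j+1$. Apply Lemma 5, and let $X'$ be the final simulated inventory. Then $X=X'-Z_1+Z_0$.

For $i=0,1,2$, put $A_i=\mathbb E[R+V_\sigma(X-iZ_0)]$. We need a lower bound on $A_0$.

The simulation is optimal, so $\mathbb E[R+V_\sigma(X')]=V_t(x)$. Since $Z_1$ is symmetric and independent of $(\sigma,X')$,
$$A_1=V_t(x)-\tfrac12\,\mathbb E\Delta_\sigma(X',|Z_1|).$$
Given $Z_0$, the real prices and the stopping rule are nonanticipating. Applying (1) from inventory $x-2Z_0$, and then Lemma 2 and Jensen's inequality, gives
$$A_2\le\mathbb EV_t(x-2Z_0)\le V_t(x)+\chi.$$
By definition, $2A_1-A_0-A_2=\mathbb E\Delta_\sigma(X'-Z_1,|Z_0|)$. Combining these three relations,
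$$V_t(x)-A_0\le\chi+\mathbb E\Delta_\sigma(X',|Z_1|)+\mathbb E\Delta_\sigma(X'-Z_1,|Z_0|).\tag{8}$$

The accumulated mean demand is at most $x/2+1$. The real and simulated centered total demands therefore have second moments at most $x/2+1$. Also, $\mathbb EZ_1^2\le Cx$. For $W\in\{X',X'-Z_1\}$, Chebyshev's inequality gives $\mathbb P(W<x/4)\le C/x$, and hence $\mathbb E[1/\max(W,1)]\le C/x$.

By Lemma 3, Cauchy–Schwarz and the fourth-moment bound in Lemma 4, each expectation in (8) is at most $4\chi+C_\gamma L/\sqrt x$. This proves the first claim.

If $\sigma\le T$, the accumulated mean demand is at least $x/2$. Thus $\mathbb E[X^+;\sigma\le T]\le x/2+\sqrt{x/2+1}\le3x/4$. ∎

## Appendix B. Proof of Theorem 1

We first recall that one calendar comes within $\sqrt{x^+}$ of $V_t(x)$ at admissible $x$. For $x\le0$, shut off. For $x>0$, choose prices independently across periods, with probabilities that maximize expected receipts subject to expected total demand at most $x$. The value of this LP is at least the optimal true revenue (Shimizu et al., 2024, Lemma 14), and hence at least $V_t(x)$. Total demand has mean and variance at most $x$, so the expected penalty is at most $\sqrt x$.

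Put $m_0=\max(1,m/25)$ and $I=\lceil2\log_{4/3}m_0\rceil$. For $i=0,\dots,I-1$, run a stage of Lemma 6 with
$$j_i=\big\lceil m_0(3/4)^{i/4}\big\rceil$$
calendars. Stop early if the season ends or the inventory is below $16$. If any periods remain, finish with the single calendar above. This policy uses one calendar if $m_0=1$, and at most $15m_0+I+1\le m$ calendars otherwise.

Let $x_i$ be the inventory at the start of stage $i$, with $x_i=0$ if the stage is not run. Lemma 6 gives $\mathbb Ex_i\le(3/4)^in_0$. Therefore
$$\sum_i\frac{\mathbb E\sqrt{x_i}}{j_i}\le\frac{15\sqrt{n_0}}{m_0}.$$
Likewise, the final calendar costs at most $4+(3/4)^{I/2}\sqrt{n_0}\le4+\sqrt{n_0}/m_0$ in expectation.

It remains to sum the terms $1/\sqrt{x_i}$ over the stages that are run. By Markov's inequality, with conditional probability at least $1/7$, a stage ends the season or reduces the inventory to at most $7/8$ of its starting value. Inventory never increases, so at most seven stages start in any interval $(7a/8,a]$, in expectation. Summing over geometric intervals that cover $[16,\infty)$ bounds the expected sum by $C$.

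The stage losses telescope. Together with (2), they give
$$\mathrm{Loss}_m\le C_\gamma\big(\sqrt{n_0}/m+1+\chi I\big).$$
Undoing the rescaling proves the theorem. ∎

## Appendix C. Lemmas for Theorem 2

### C.1 The Instance

By taking $c$ small, we may assume that $n_0$ exceeds any fixed constant. Let $q$ be the largest integer with $q^2+9q\le n_0$, and put $N=q^2$. Then $9q\le n_0-N\le12q$. Let $\varepsilon=\eta/q$, where the absolute constant $\eta\le1/128$ is chosen in Lemma 7.

The first $2N$ periods form pairs $i=1,\dots,N$.

- Period $2i-1$ is *regular*: demand is Bernoulli$(1/2)$ at both prices.
- Period $2i$ is *marginal*: with $\rho_i=((i-1)\bmod q)/q$, the purchase probability is $(2-\rho_i)\varepsilon$ at price 1 and $(1-\rho_i)\varepsilon$ at price 2.

The next $N$ periods are regular, and there is no demand afterward. We generate regular demands by fair coins, and marginal demands by comparing the purchase probability with independent uniform variables $U_i$.

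We may assume that a policy never shuts off. Indeed, replace every shut-off by price 2, and report zero demand to the original policy in those periods. The number of calendars is unchanged. Revenue is the sum of the prices of the first $n_0$ demanded units, and inserting units at the top price cannot reduce it.

Suppose that the policy enters period $t$ with $n\ge1$ units and offers $p_k$. Define its *gap* as
$$\Phi_t(b)-\lambda_{t,k}(p_k-b)\ge0,\qquad b=b_{t+1}(n).$$
Set the gap to zero after stock-out. Telescoping the Bellman equation shows that the loss is the expected sum of the gaps. In period $2i$, the advantage of price 1 over price 2 is
$$\varepsilon\big[(2-\rho_i)(1-b)-(1-\rho_i)(2-b)\big]=\varepsilon(\rho_i-b).\tag{9}$$

### C.2 Marginal Values

Let $r_t$ be the number of regular periods from $t$ onward.

**Lemma 7.** *There are absolute constants $\alpha\in(0,1/8]$ and $\eta=\alpha/16$ such that the following holds for large $q$ and all $t\le2N+1$. First, $\|\kappa_t\|_\infty\le2/q$. Second, whenever $q\le n-r_t/2\le20q$,*
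$$\kappa_t(n)\ge\alpha/q,\qquad \alpha\le b_t(n)\le1/2.$$

*Proof.* Let $\psi_r$ be the mass function of $\mathrm{Bin}(r,1/2)$. It is unimodal and satisfies $\|\psi_r\|_\infty\le(r+1)^{-1/2}$.

We have $\kappa_{T+1}=2\psi_0$. By (3), a regular period convolves both $\kappa$ and $b$ with $\psi_1$. Thus $\kappa_{2N+1}=2\psi_N$, and Lemma 1 gives the first claim. In every marginal period $\tau$, it follows that $0\le f_\tau\le4\eta/q^2$.

Write $\nabla f(n)=f(n-1)-f(n)$. Unrolling (3) gives
$$\kappa_t=2\psi_{r_t}+\sum_{\tau\ge t\ \text{marginal}}\psi_{r_t-r_\tau}*\nabla f_\tau.$$
There are at most $N$ terms, and their indices $r_t-r_\tau$ are distinct. Since $\|\nabla\psi_j\|_1=2\|\psi_j\|_\infty$,
$$\|\kappa_t-2\psi_{r_t}\|_\infty\le\frac{4\eta}{q^2}\sum_{j=1}^N\frac2{\sqrt j}\le\frac{16\eta}q.$$
Unrolling the recursion for $b$ similarly gives
$$0\le b_t(n)-2\,\mathbb P\big(\mathrm{Bin}(r_t,1/2)\ge n\big)\le4\eta.$$

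Since $N\le r_t\le2N$, the stated values of $n$ lie between $\sqrt2$ and $40$ standard deviations above the binomial mean. By the local and ordinary central limit theorems, there is an absolute $\alpha\in(0,1/8]$ such that, for large $q$,
$$2\psi_{r_t}(n)\ge2\alpha/q,\qquad 2\alpha\le2\,\mathbb P\big(\mathrm{Bin}(r_t,1/2)\ge n\big)\le1/4.$$
Taking $\eta=\alpha/16$ completes the proof. ∎

### C.3 The Cost of Keeping a Calendar

Let $\ell\le N/2$ be a positive multiple of $q$. Divide the pairs into $\lfloor N/(2\ell)\rfloor$ consecutive blocks of $2\ell$ pairs, ignoring any remainder. Consider a block that begins after pair $i_0$ with inventory $n$. It has a *good start* if
$$5q\le n-(2N-i_0)/2\le16q.$$

**Lemma 8.** *There is an absolute $\beta\in(0,1)$ such that the following holds for large $q$. From any good start, any fixed calendar without shut-offs accumulates gaps of at least $c\ell^2/q^3$ in the block, with probability at least $\beta/2$.*

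*Proof.* Put $h=\lfloor\sqrt\ell\rfloor\le q$ and $\delta=\alpha h/(2q)$. For pairs $i$ in the second half of the block, define
$$\bar n_i=\lfloor n-(i-i_0)/2\rfloor,\qquad \bar b_i=b_{2i+1}(\bar n_i).$$
Lemma 7 applies at time $2i+1$ to every inventory within $h$ of $\bar n_i$.

*Many decisions are close.* Let $\mathcal I$ be the set of these pairs with $|\rho_i-\bar b_i|\le\delta$. By (3) and Lemma 7, $|\bar b_{i+1}-\bar b_i|\le4/q$. During one sweep of $\rho_i$ from $0$ to $1-1/q$, the difference $\rho_i-\bar b_i$ therefore moves from below $-\delta$ to above $\delta$ in steps of size at most $5/q$. It lies in $[-\delta,\delta]$ at least $2\delta q/5-1\ge\delta q/5$ times, since $\delta q=\alpha h/2$ is large. The second half contains $\ell/q$ sweeps, so
$$|\mathcal I|\ge\delta\ell/5.$$

*Each close decision is wrong with constant probability.* Fix $i\in\mathcal I$. Let $W$ be the centered regular demand in pairs $i_0+1,\dots,i$. Its standard deviation lies between $h/2$ and $2h$. By the central limit theorem, each of the events $W\in[2h,3h]$ and $W\in[-3h,-2h]$ has probability at least $2\beta$, for an absolute $\beta>0$.

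Marginal demand in the block is at most the number of its variables $U_j$ below $2\varepsilon$. This count is independent of $W$ and has mean $4\varepsilon\ell\le h/2$. It is therefore at most $h$ with probability at least $1/2$.

Let $n_i$ be the inventory entering period $2i$. It follows that each of the events
$$n_i\ge\bar n_i+h,\qquad\qquad \bar n_i-4h\le n_i\le\bar n_i-h$$
has probability at least $\beta$. The inventory is positive on both. By Lemma 7 and the monotonicity of $b_{2i+1}$, the first event gives $b_{2i+1}(n_i)\le\bar b_i-2\delta\le\rho_i-\delta$. The second gives $b_{2i+1}(n_i)\ge\rho_i+\delta$. By (9), whichever price the calendar lists, its gap is at least $\varepsilon\delta$ with probability at least $\beta$.

*Adding the gaps.* The fraction of $\mathcal I$ with such a gap lies in $[0,1]$ and has mean at least $\beta$. It is thus at least $\beta/2$ with probability at least $\beta/2$. On that event, the gaps sum to at least $\beta\varepsilon\delta^2\ell/10\ge c\ell^2/q^3$. ∎

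## Appendix D. Proof of Theorem 2

First consider one season and a policy that posts at most $m$ calendars in expectation, where $1\le m\le\beta q/32$. Take
$$\ell=q\left\lfloor\frac{\beta q}{32m}\right\rfloor.$$
There are at least $8m/\beta$ blocks. Since $\ell\ge\beta q^2/(64m)$, the threshold in Lemma 8 is a number $\zeta\ge cq/m^2$.

Each block has a good start with probability at least $1/2$, whatever the policy. Indeed, the centered regular demand before it has expected absolute value at most $q/2$, and the marginal demand has mean at most $2\eta q$. By Markov's inequality, their sum is within $4q$ of zero with probability at least $1/2$. This gives a good start because $n_0-N\in[9q,12q]$.

Condition on the history at a good start, including the calendar in force in the block's first period. The future coins and uniform variables are independent of this history. Apply Lemma 8 to the run that keeps this calendar and uses the same variables. The actual run coincides with it unless the policy replaces the calendar within the block.

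Thus, for each block, with probability at least $\beta/4$, the policy either posts a calendar within it or accumulates gaps of at least $\zeta$ in it. Summing over blocks gives
$$m+\frac{\text{loss}}\zeta\ge\frac\beta4\cdot\frac{8m}\beta=2m.$$
The loss is therefore at least $m\zeta\ge c\sqrt{n_0}/m$.

Now consider an algorithm for $S$ seasons. Choose a season uniformly at random, simulate the earlier seasons privately, and play the chosen one. This is a one-season policy with at most $m$ calendars in expectation, and its loss is $\mathrm{BRegret}/S$. ∎

## Appendix E. Proofs of Theorems 3 and 4

### E.1 Proof of Theorem 3

Apply Lemma 5 to the whole season, with blocks of $L$ periods. This does not require dispersion. Real and simulated receipts have the same mean, and their penalties differ by at most $|Z_1-Z_0|$. By (2), the loss is at most
$$1+\mathbb E|Z_0|+\mathbb E|Z_1|\le C\sqrt L.$$

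For the converse, use the instance of Appendix C with $n_0=\lfloor L/3\rfloor$. It has no demand after period $L$, so only the first calendar matters. Theorem 2 with $m=1$ applies. ∎

### E.2 Proof of Theorem 4

An optimal $m$-calendar policy solves a dynamic program. Its state consists of the inventory $n$ and a finite label $\iota$, which records the current calendar and the remaining budget. Let $W_t(n,\iota)$ be its value function for true revenue under $\theta_s$.

By backward induction, $W_t$ is nondecreasing and $1$-Lipschitz in $n$. Hence, for each price $p$ and next label $\iota'$, the function
$$d\mapsto p\min(d,n)+W_{t+1}\big((n-d)^+,\iota'\big)$$
is $1$-Lipschitz. Its expectations under two laws differ by at most their Wasserstein distance $\mathcal W$, the $L^1$ distance between their distribution functions.

Telescope $W_t$ along the real trajectory, and use $\mathbb E\,\mathrm{Rev}^*(\theta_s)=\mathbb E\,\mathrm{Rev}^*(\theta)$. With $k(t,s)$ denoting the offered price,
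$$\mathrm{BRegret}\le S\,\mathbb E\,\mathrm{Loss}_m(\theta)+\sum_{t,s}\mathbb E\,\mathcal W\big(\mathcal D_{t,k(t,s)}(\theta_s),\mathcal D_{t,k(t,s)}(\theta)\big).\tag{10}$$
Shut-off periods contribute zero.

Fix $t$. Given $\theta$, draw an infinite sequence of demands for each price in advance. Let $\hat{\mathcal D}_{k,n}$ be the empirical law of the first $n$ demands for price $k$. Then $R_n=n\,\mathcal W(\hat{\mathcal D}_{k,n},\mathcal D_{t,k}(\theta))$ is the $L^1$ norm of a martingale, and hence a submartingale. It has mean at most $\sqrt n/2$, and changing one observation changes it by at most one. McDiarmid's exponential moment bound and Doob's inequality give
$$\mathbb P\Big(\max_{n\le N}R_n\ge\sqrt N/2+x\Big)\le e^{-2x^2/N}.$$

Put $w(0)=1$ and $w(n)=\big(1+2\sqrt{\log_+(SK/n)}\big)/\sqrt n$, where $\log_+=\max(\log,0)$. This is nonincreasing for $n\ge1$. Integrating the tail bound on each range $N/2<n\le N$ yields
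$$\mathbb E\sup_{n\ge1}\Big(\frac{R_n}n-w(n)\Big)^+\le\sum_{N=1,2,4,\dots}\frac2{\sqrt N}\min\Big\{1,\Big(\frac N{SK}\Big)^2\Big\}\le\frac C{\sqrt{SK}}.\tag{11}$$

Let $N_k(s)$ count the observations of price $k$ in period $t$ before season $s$. Define
$$\Xi_s(\vartheta)=\sum_{k:\,N_k(s)\ge1}\Big(\mathcal W\big(\hat{\mathcal D}_{k,N_k(s)},\mathcal D_{t,k}(\vartheta)\big)-w(N_k(s))\Big)^+.$$
Given the earlier seasons, $\theta_s$ and $\theta$ have the same law. By (11),
$$\mathbb E\,\Xi_s(\theta_s)=\mathbb E\,\Xi_s(\theta)\le C\sqrt{K/S}.$$

By the triangle inequality, the distance in (10) is at most $2w(N_{k(t,s)}(s))+\Xi_s(\theta_s)+\Xi_s(\theta)$. Finally, monotonicity of $w$ and $K\le S$ give
$$\sum_sw\big(N_{k(t,s)}(s)\big)\le K+K\sum_{n=1}^{\lceil S/K\rceil}w(n)\le C\sqrt{SK\log(2K)}.$$
Summing over $t$ and undoing the rescaling proves the theorem. ∎
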